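\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\p{\partial}
\def\C{\mathbf C}
\def\g{\mathfrak g}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ad}{ad}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact order of linear and nonlinear differential equations for sums of powers of standard normal random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For all integers $r\ge3$ and $n\ge2$ we determine the least order of an algebraic differential equation over $\C(x)$ satisfied on $x>0$ by the density of the sum of the $r$-th powers of $n$ independent standard normal variables.
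This order $N$ is given by a count of vanishing sums of roots of unity, and it is attained by a linear equation.
In particular the order $3n$ obtained by Marumo, Oaku and Takemura for cubes cannot be lowered, even by a nonlinear equation.
We have $N=2n$ for $r=4$ and $N=3n$ for $r=6$, while for every other $r\ge5$ the order grows at least like $n^3$.
The main step is to show that the differential Galois group of the linear equation is $\mathrm{Sp}_N$ if $4$ divides $r$, and contains $\mathrm{SL}_N$ otherwise.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
algebraic independence, characteristic function, differential Galois group, holonomic function, roots of unity

\section{Introduction}

Let $X_1,\dots,X_n$ be independent standard normal variables and let $f(x)$ be the density of
\[
S=X_1^r+\dots+X_n^r .
\]
For $r=1,2$ this is a normal or a chi-square density, and it satisfies a first-order differential equation for every $n$.
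For $r\ge3$ the density is still holonomic, that is, it satisfies a linear differential equation with polynomial coefficients.
It can be evaluated by solving such an equation numerically.
The order of the equation is the number of initial values that must be supplied, so one would like it to be as small as possible.

Marumo, Oaku and Takemura \cite{MOT} treated $r=3$.
There the characteristic function of $X_1^3$ satisfies a second-order equation, and their procedure yields an equation of order $3n$ for $f$.
This is an upper bound for the least order.
They proposed the case $r\ge4$ as a problem.
Koyama \cite{Koyama} later gave a one-dimensional integral formula for $f$ for every $r$.
General upper bounds for equations of products of holonomic functions are in \cite{Kauers} and \cite{Gaillard}.
Azmoodeh, Gasbarra and Gaunt \cite{AGG} gave an algorithm for finding Stein operators, and hence linear equations for the density, of a given polynomial in normal variables.
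We know of no earlier formula for the least order for general $r$ and $n$.
For nonlinear equations we know of no published lower bound, even for $r=3$.

In this paper we determine the least order for all $r\ge3$ and $n\ge2$.
We define an explicit integer $N=N(r,n)$ and show that $f$ satisfies a linear equation of order $N$.
We then prove that $f,f',\dots,f^{(N-1)}$ are algebraically independent over $\C(x)$.
They remain so after one solves, one after another, any finite number of algebraic differential equations of order at most $N-2$ and homogeneous linear equations of order at most $N-1$.

The linear part of the argument combines Katz's results on hypergeometric equations \cite{Katz} with the stationary phase formula (\cite{Arinkin}, \cite{Sabbah}).
The closest work in method concerns symmetric powers of Kloosterman and Airy equations and their Fourier transforms (\cite{FSY}, \cite{Qin}).
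Counts of vanishing sums of roots of unity appear in the Kloosterman setting in \cite{FuWan}.
The nonlinear bound needs the Galois group of the Fourier transformed equation.
We follow the strategy of Katz and Gabber (Chapters 1 and 2 of \cite{Katz}) of recognizing the group from elements of its Lie algebra supplied by the irregular singular point.
The difficulty here is that the exponential factors at that point have multiplicities and many additive relations.
We avoid classifying these relations.
We show that the factors span a regular polygon, and we obtain an element of rank one from its edges and their Galois conjugates.

Section 2 contains the main results.
In Section 3 we evaluate $N$ in examples and treat the distribution function and Stein operators.
Section 4 gives some closing remarks.

\section{Main results}

Theorem \ref{thm:cf} gives the least order of a linear equation for the characteristic function of $S$, and Theorem \ref{thm:lin} does the same for $f$.
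Theorem \ref{thm:gal} describes the Galois group.
Theorem \ref{thm:nonlin} is the lower bound for nonlinear equations.

Throughout, $r\ge3$ and $n\ge2$ are integers, and linear equations are homogeneous.
Let $D_x=\C\langle x,\p_x\rangle$ and $R_x=\C(x)\langle\p_x\rangle$ be the rings of differential operators with polynomial and with rational coefficients.
As in \cite{MOT}, the symbol $\bullet$ denotes the action on functions.
We refer to \cite{PS} for standard facts of differential Galois theory.

Write $r/2=p/q$ in lowest terms and put $m=p-q$. Thus
\[
(p,q,m)=(r,\,2,\,r-2)\quad (r \text{ odd}),\qquad
(p,q,m)=(r/2,\,1,\,r/2-1)\quad (r \text{ even}).
\]
Note that $p$ is even exactly when $4\mid r$, and $m$ is even exactly when $r\equiv2 \pmod 4$.
Let $\mu_j$ be the group of $j$-th roots of unity.

\begin{definition}
For a vector $k=(k_\zeta)_{\zeta\in\mu_m}$ of non-negative integers put $|k|=\sum k_\zeta$ and $s(k)=\sum k_\zeta\,\zeta$. Let
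\[
K=\{k: |k|\le n\}\quad(m\text{ odd}),\qquad
K=\{k: n-1\le |k|\le n\}\quad(m\text{ even}).
\]
The group $\mu_m$ acts on $K$ by rotating the indices.
Let $T$ be the number of elements of $K$.
Let $Z$ be the number of $k\in K$ with $s(k)=0$, and let $O$ be the number of orbits that these form.
Define
\begin{equation}\label{eq:N}
N=N(r,n)=\frac{r}{r-2}\,(T-Z)+Z-O .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:count}
$T<N\le rT/(r-2)$ and $N\ge pn\ge4$.
\end{lemma}
\begin{proof}
The upper bound is clear.
The action is free where $s\ne0$, so there are $O'=(T-Z)/m$ orbits with $s\neq0$.
Since $r/(r-2)=p/m$, we have
\[
N=pO'+Z-O,\qquad N-T=qO'-O .
\]
Let $\varepsilon_\zeta$ denote the unit vectors.
Each $j=1,\dots,n$ is a value of $s$ on $K$: take $j\varepsilon_1$, and for even $m$ add a suitable multiple of $\varepsilon_1+\varepsilon_{-1}$.
Hence $O'\ge n$ and $N\ge pn$.

It remains to show $O'>O$.
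In each orbit with $s=0$ choose an element $k$, with $k_1>0$ if $|k|=n$.
Put $k'=k+\varepsilon_1$ if $|k|<n$ and $k'=k-\varepsilon_1$ if $|k|=n$.
Then $k'\in K$, and $s(k')$ is $1$ or $-1$ respectively.
The orbit of $k'$ tells which case occurred, through $s(k')^m$ if $m$ is odd and through $|k'|$ if $m$ is even.
It then determines $k'$, as its only element with the given value of $s$, and hence $k$.
So we have an injection from the orbits with $s=0$ to those with $s\ne0$.
It misses the orbit of $n\varepsilon_1$, because $n\ge2$.
\end{proof}

\subsection{Order of the differential equation of the characteristic function}

We write the characteristic function of $X_1^r$ as $\phi(z)=\mathbb E\exp(zX_1^r)$, with $z$ purely imaginary.
Let $\theta=z\p_z$ and let $A$ be the set of odd integers $a\ne r$ with $0<a<2p$.
This set has $m+1$ elements and is stable under $a\mapsto 2p-a$.
Define
\[
L=\p_z-(rz)^{q-1}\prod_{a\in A}(r\theta+a).
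\]

\begin{lemma}\label{lem:L}
\begin{enumerate}
\item[(a)] $L\bullet\phi=0$.
\item[(b)] The singular points of $L$ are $0$ and $\infty$.
The point $\infty$ is regular singular, and its monodromy has simple eigenvalues.
They are the elements of $\mu_r\setminus\{1\}$ if $r$ is odd, and the $p$-th roots of $-1$ if $r$ is even.
\item[(c)] Put $w=z^{q/m}$. At $z=0$ there is a basis of formal solutions
\[
y_0\in1+z\C[[z]],\qquad y_\zeta=\exp(\kappa\zeta/w)\,g(w/\zeta)\quad(\zeta\in\mu_m),
\]
where $\kappa\ne0$ and $g\in1+w\C[[w]]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $I_j=\mathbb E[X_1^j\exp(zX_1^r)]$, so that $\phi=I_0$ and $\phi'=I_r$. Integration by parts gives
\[
I_{j+2}=(r\theta+j+1)\bullet I_j\quad(j\ge0),\qquad I_1=rzI_{r-1}.
\]
For even $r$ we pass from $I_0$ to $I_r$ by the first relation.
For odd $r$ we pass from $I_0$ to $I_{r-1}$, then to $I_1$ and then to $I_r$, and we use $(r\theta+b)z=z(r\theta+r+b)$.

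(b) The leading coefficient of $L$ is a monomial, and
\begin{equation}\label{eq:zL}
zL=\theta-r^pz^q\prod_{a\in A}(\theta+a/r).
\end{equation}
So $\infty$ is regular singular, with solutions beginning with $z^{-a/r}$.
The numbers $a/r$ are distinct modulo $1$ and give the stated eigenvalues.

(c) The coefficients of $y_0$ are determined recursively by \eqref{eq:zL}.
In the variable $w$ we have $z^q=w^m$ and $\theta=(q/m)w\p_w$.
The Newton polygon has a side of slope one and length $m$, whose characteristic equation $r^pc^m=1$ has simple roots.
So for a root $c$ there is a solution $y=\exp(\kappa/w)z^{\nu}g(w)$, with $\kappa=-mc/q$ and $g\in1+w\C[[w]]$.
From $(\theta\bullet y)/y=c/w+\nu+\cdots$ we obtain
\[
\frac1y\prod_{a\in A}(\theta+a/r)\bullet y
=\frac{c^m}{w^m}\Big(\frac cw+(m+1)\nu+\sum_{a\in A}\frac ar-\frac{(m+1)q}{2}+\cdots\Big),
\]
where the dots stand for positive powers of $w$.
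By the symmetry of $A$ we have $\sum a/r=(m+1)q/2$.
Hence \eqref{eq:zL} gives $\nu=(m+1)\nu$, so $\nu=0$.
The other solutions are obtained by the substitutions $w\mapsto w/\zeta$, which preserve \eqref{eq:zL}.
\end{proof}

Let $L_n\in R_z$ be the monic operator whose solution space is spanned by the products of $n$ solutions of $L$.
It annihilates $\phi^n$.
We use the following case of Theorem 3.6 of \cite{Katz}.
The hypothesis there that the equation is not Kummer induced holds because $m+1$ and $1$ are coprime.

\begin{itemize}
\item[(K1)] Consider $\prod_{j=0}^m(t\p_t-\alpha_j)-ct(t\p_t-\beta)$, where $m\ge1$, $c\ne0$ and no $\alpha_j-\beta$ is an integer.
Let $\Gamma$ be the derived group of the identity component of its Galois group.
If $m$ is odd, then $\Gamma=\mathrm{SL}_{m+1}$.
If $m$ is even, then $\Gamma$ is $\mathrm{SL}_{m+1}$, $\mathrm{SO}_{m+1}$ or, for $m=6$ only, the exceptional group $\mathrm G_2$.
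\end{itemize}

\begin{theorem}\label{thm:cf}
The operator $L_n$ is irreducible of order $T$.
The monomials
\[
y^k=y_0^{\,n-|k|}\prod_{\zeta\in\mu_m}y_\zeta^{k_\zeta}\qquad(k\in K)
\]
form a basis of its formal solutions at $z=0$.
\end{theorem}
\begin{proof}
Let $U$ be the solution space of $L$.
In the variable $t=z^{-q}$ the operator \eqref{eq:zL} has, up to a factor, the form in (K1), with $\alpha_j=a/(2p)$ and $\beta=0$.
This change of variable does not affect the identity component of the Galois group.
The solution space of $L_n$ is a non-zero quotient of $\Sym^nU$.
If $m$ is odd, then $\Sym^nU$ is irreducible under $\Gamma=\mathrm{SL}(U)$ and the theorem follows.

Let $m$ be even. Then $q=1$, $r=2p$ and $|A|$ is odd.
The adjoint of $r\theta+a$ is $-(r\theta+r-a)$, so the adjoint of $L$ is $-L$.
We use the classical construction of a quadratic relation for such operators.
Lagrange's identity reads
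\[
\tilde y\,(L\bullet y)+y\,(L\bullet\tilde y)=\frac{d}{dz}B(y,\tilde y),\qquad
B(y,\tilde y)=\sum_{i+j\le m}b_{ij}(z)\,y^{(i)}\tilde y^{(j)} .
\]
Here $b=(b_{ij})_{0\le i,j\le m}$ is a symmetric matrix of polynomials, and $\pm b_{i,m-i}$ is the leading coefficient of $L$.
Hence $B$ is a constant non-degenerate symmetric form on $U$, invariant under the Galois group.
So $\Gamma$ is $\mathrm{SO}_{m+1}$ or $\mathrm G_2$.

Let $\Omega$ be the Wronskian matrix of a basis of $U$ and let $B_0=\Omega^\top b\,\Omega$ be the Gram matrix of $B$.
Then $b^{-1}=\Omega B_0^{-1}\Omega^\top$.
Since $b_{ij}=0$ for $i+j>m$, the $(0,0)$ entry of $b^{-1}$ is zero.
This says that the element $Q\in\Sym^2U$ given by $B_0^{-1}$ vanishes as a function.
Therefore the solution space of $L_n$ is a quotient of $\Sym^nU/Q\Sym^{n-2}U$.
This is the space of forms of degree $n$ on a smooth quadric, on which $\Gamma$ acts transitively in both cases.
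It is irreducible by the Borel--Weil theorem, and so it equals the solution space of $L_n$.

Finally, $B(y_0,y_\zeta)$ is a constant and is also $\exp(\kappa\zeta/w)$ times a Laurent series in $w$, so it is zero.
Hence $Q$ is a non-zero multiple of $y_0^2$ plus a quadratic form in the $y_\zeta$.
The monomials of degree at most one in $y_0$ thus form a basis modulo $Q$.
These are the $y^k$ with $k\in K$.
\end{proof}

The solution $y^k$ is $\exp(\kappa s(k)/w)$ times a power series in $z^{1/m}$.
Since $q$ is prime to $m$, the formal monodromy permutes the $y^k$ as a generator of $\mu_m$ permutes $K$.
Consequently
\begin{equation}\label{eq:laurent}
\text{the solutions of $L_n$ in $\C((z))$ form a space of dimension $O$ and lie in $\C[[z]]$.}
\end{equation}

\subsection{Order of the linear differential equation of the density}

Let $W=R_z/R_zL_n$, let $e\in W$ be the class of $1$, and put $M=D_ze$.
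The next lemma shows that no extra factor appears under the Fourier transform.

\begin{lemma}\label{lem:simple}
$M$ is a simple $D_z$-module.
\end{lemma}
\begin{proof}
Suppose that $M'$ is a non-zero proper submodule.
Since $W$ is simple over $R_z$, the quotient $M/M'$ is a torsion module over $\C[z]$.
A simple quotient of it is generated by an element killed by some $t=z-c$, so it is isomorphic to $D_z/D_zt\cong\C((t))/\C[[t]]$.
It suffices to show that $\Hom_{D_z}(M,\C((t))/\C[[t]])=0$.

We have $\C[[t]]\cong\Hom_\C(D_z/tD_z,\C)$ as left $D_z$-modules.
Hence $\mathrm{Ext}^1_{D_z}(M,\C[[t]])$ is dual to $\mathrm{Tor}_1^{D_z}(D_z/tD_z,M)$.
This is the kernel of $t$ on $M$, which is zero.
So every homomorphism $M\to\C((t))/\C[[t]]$ lifts to $\C((t))$.
The lift sends $e$ to a Laurent series solution of $L_n$.
Such a solution has no pole.
For $c=0$ this is \eqref{eq:laurent}, and for $c\ne0$ it holds because the solutions of $L$ are holomorphic at $c$.
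Hence the homomorphism is zero.
\end{proof}

The Fourier transform $\hat M$ is the space $M$ on which $x$ acts as $\p_z$ and $\p_x$ acts as $-z$.
It is a simple holonomic $D_x$-module.
Put $\hat W=\C(x)\otimes_{\C[x]}\hat M$.

We recall the stationary phase formula (Corollary 2.3 and Lemma 3.5 of \cite{Arinkin}, Theorem 5.1 of \cite{Sabbah}).
It applies in the following form because $M$ is simple and torsion-free, has no singularity on $\C\setminus\{0\}$, and is regular at $\infty$.

\begin{itemize}
\item[(F1)] $\hat M$ has no singularity on $\C\setminus\{0\}$ and is regular at $x=0$.
\item[(F2)] The formal solutions of $\hat W$ at $x=\infty$ come, summand by summand, from those of $W$ at $z=0$.
The part without exponential factor gives a part without exponential factor, whose dimension is smaller by the dimension of the space of solutions in $\C((z))$.
A summand spanned by the $m$ conjugates of $\exp(cz^{-q/m})g(z^{1/m})$, with $c\ne0$, gives a summand spanned by $p=m+q$ solutions
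\[
\exp(bx^{q/p})\,x^{q/(2p)}g_b(x^{-1/p}),\qquad b^p=Cc^m .
\]
Here $g$ and $g_b$ are Laurent series, and $C\ne0$ depends only on $m$ and $q$.
\item[(F3)] Suppose $\hat W\ne0$, and let $u$ be the monodromy of its solutions around $x=0$.
The restriction of $u$ to the image of $u-1$ is conjugate to the monodromy of the solutions of $W$ at $z=\infty$, or to its inverse.
\end{itemize}
The functions $bx^{q/p}$ in (F2) are the critical values of $cz^{-q/m}-xz$ as a function of $z$.

\begin{theorem}\label{thm:lin}
The density $f$ is analytic on $x>0$, and there $e\mapsto f$ gives an isomorphism $\hat W\cong R_x\bullet f$.
The operator of least order in $R_x$ annihilating $f$ is irreducible and has order $N$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:cf}, \eqref{eq:laurent} and (F2), the elements of $K$ with $s=0$ contribute $Z-O$ to the dimension of $\hat W$ over $\C(x)$.
Each of the other $(T-Z)/m$ orbits contributes $p$.
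So the dimension is $N$.
Since $\hat M$ is simple, it embeds in $\hat W$, and $\hat W$ is simple over $R_x$.

If $P\in D_z$ kills $e$, then $P\bullet\phi^n$ vanishes at all but finitely many points of the imaginary axis.
Since $\phi$ is smooth, it vanishes on the whole axis.
Taking Fourier transforms, we see that $e\mapsto f$ defines a $D_x$-linear map from $\hat M$ to the tempered distributions.
By (F1), $f$ is analytic on $x>0$.
It is not zero there, because $\Pr(S>0)>0$.
The resulting map $\hat W\to R_x\bullet f$ is onto, and it is injective because $\hat W$ is simple.
\end{proof}

\subsection{The differential Galois group}

Fix $x_0>0$.
Let $V$ be the space of germs at $x_0$ of solutions of the equation in Theorem \ref{thm:lin}.
Let $E$ be the differential field that they generate over $\C(x)$.
Let $G\subset\mathrm{GL}(V)$ be the Galois group of $E$ over $\C(x)$, with identity component $G^0$ and Lie algebra $\g$.
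By Theorem \ref{thm:lin}, $G$ acts irreducibly on $V$.
We will apply the following result, a case of the theorem of Kazhdan--Margulis, Gabber and Beukers--Heckman on pseudo-reflections (Chapter 1 of \cite{Katz}).

\begin{itemize}
\item[(K2)] Suppose that a Lie algebra $\mathfrak h\subset\mathfrak{gl}(V)$ acts irreducibly and contains a nilpotent element of rank one.
Then $[\mathfrak h,\mathfrak h]$ is $\mathfrak{sl}(V)$, or $\mathfrak{sp}(V)$ for some symplectic form.
\end{itemize}

\begin{lemma}\label{lem:irr}
$\g$ acts irreducibly on $V$.
\end{lemma}
\begin{proof}
We first show that if $\eta u$ is conjugate to $u$ for a scalar $\eta$, then $\eta=1$.
The monodromy of $L_n$ at $\infty$ is diagonalizable.
Its eigenvalues are the products of $n$ eigenvalues from Lemma \ref{lem:L}(b), since products of eigenfunctions are non-zero and span the solution space.

If $n$ is even, then $1$ is such a product, formed from pairs $\xi,\xi^{-1}$.
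If $n$ and $r$ are odd, then $1$ is again such a product, formed from pairs and one triple $\xi,\xi,\xi^{-2}$.
In these cases (F3) shows that $u$ has a Jordan block of size two for the eigenvalue $1$, and for no other eigenvalue.
So $\eta=1$.

If $n$ is odd and $r$ is even, the products are exactly the $p$-th roots of $-1$.
By (F3) and Lemma \ref{lem:count}, the rank of $u-1$ is $T<N$.
Thus the distinct eigenvalues of $u$ are $1$ and the $p$-th roots of $-1$.
Their sum is $1$, and it is unchanged on multiplication by $\eta$.
So again $\eta=1$.

By (F1) the fixed field of $G^0$ is a finite extension of $\C(x)$ unramified outside $0$ and $\infty$.
Hence $u$ generates $G/G^0$.
The space $V$ is a semisimple $G^0$-module.
If it is reducible, then $\mathrm{End}_{G^0}(V)$ has dimension greater than one.
Conjugation by $u$ acts on this space with finite order, and it fixes only the scalars by Schur's lemma.
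So there is $J\ne0$ in it with $uJu^{-1}=\eta J$ and $\eta\ne1$.
The kernel of $J$ is stable under $G$, so $J$ is invertible.
Then $J^{-1}uJ=\eta u$, a contradiction.
\end{proof}

We identify $V$ with the space of formal solutions at $x=\infty$.
Choose $b_0$ with $b_0^p=C(\kappa n)^m$.
Let $V_\lambda$ be the space of formal solutions with exponential factor $\exp(b_0\lambda x^{q/p})$, and let $\Lambda=\{\lambda:V_\lambda\ne0\}$.
By (F2), $V=\bigoplus V_\lambda$ and
\begin{equation}\label{eq:Lambda}
\Lambda\setminus\{0\}=\{\lambda\ne0:\ \lambda^p=(s(k)/n)^m\text{ for some }k\in K\},\qquad \dim V_0=Z-O .
\end{equation}
For $\lambda\ne0$ the dimension of $V_\lambda$ is the number of orbits of such $k$.
We have $|s(k)|\le n$, with equality only on the orbit of $n\varepsilon_1$.
Hence $|\lambda|\le1$ on $\Lambda$, with equality exactly on $\mu_p$, and $\dim V_\lambda=1$ for $\lambda\in\mu_p$.
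The set $\Lambda$ is stable under all field automorphisms of $\C$, because $K$ is stable under all permutations of the indices.

Let $H$ be the operator equal to $\lambda$ on $V_\lambda$.
For an additive map $\ell:\C\to\C$ let $\ell(H)$ be the operator equal to $\ell(\lambda)$ on $V_\lambda$.
The group $G$ contains the formal monodromy and the exponential torus at $\infty$ (Chapter 3 of \cite{PS}).
The latter contains $\exp(t\,\ell(H))$ for every $t\in\C$. Therefore
\begin{equation}\label{eq:torus}
\ell(H)\in\g\quad\text{for every additive map }\ell:\C\to\C .
\end{equation}
Let $\g_\delta$ be the eigenspace of $\ad H$ on $\g$ with eigenvalue $\delta$.
It maps $V_\lambda$ into $V_{\lambda+\delta}$.

\begin{lemma}\label{lem:sp}
If $p$ is even, then $G$ preserves a symplectic form on $V$.
\end{lemma}
\begin{proof}
Here $q=1$, $m$ is odd and $|A|$ is even.
The adjoint of $L$ is $-\p_z-\prod(r\theta+a)$, which is the pull-back of $L$ by $\iota:z\mapsto-z$.
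By the proof of Theorem \ref{thm:cf} we have $W\cong\Sym^n(R_z/R_zL)$.
So the dual of $W$ is $\iota^*W$.
Duality of holonomic modules preserves simplicity, and $W$ has only one simple $D_z$-submodule.
Hence the dual of $M$ is $\iota^*M$.
The Fourier transform commutes with duality up to $\iota$ (Lemme V.3.6 of \cite{Malgrange}), so $\hat M$ is self-dual.
Thus $V$ has a non-degenerate $G$-invariant bilinear form $\langle\ ,\ \rangle$.
By Schur's lemma it is symmetric or alternating.

Since $H\in\g$, the form pairs $V_\lambda$ only with $V_{-\lambda}$.
Let $\gamma\in G$ be the formal monodromy, let $0\ne v\in V_1$, and put $v'=\gamma^{p/2}v\in V_{-1}$.
Then $\langle v,v'\rangle\ne0$.
The factor $x^{1/(2p)}$ in (F2) gives $\gamma^pv=-v$.
Hence $\langle v,v'\rangle=\langle\gamma^{p/2}v,\gamma^{p/2}v'\rangle=-\langle v',v\rangle$, and the form is alternating.
\end{proof}

The next two lemmas produce elements of $\g$ from the shape of $\Lambda$.
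For $j\ge3$ let $\Pi_j$ be the convex hull of $\mu_j$.

\begin{lemma}\label{lem:polygon}
If $p\ge3$, then $\Lambda\setminus\mu_p$ lies in the interior of $\Pi_p$.
\end{lemma}
\begin{proof}
Let $\lambda\in\Lambda\setminus\mu_p$, so that $|\lambda|<1$.
If $\lambda^p$ is real and non-negative, then $\lambda$ lies on a segment from $0$ to a vertex and is an interior point.
This covers the case $m\le2$.

Otherwise $m\ge3$, and $\lambda^p=(s(k)/n)^m$ has argument $\pi+\beta$ with $|\beta|<\pi$.
After rotations by $\mu_p$ and $\mu_m$, the arguments of $\lambda$ and $s(k)/n$ are $(\pi+\beta)/p$ and $(\pi+\beta)/m$.
The ray of argument $(\pi+\beta)/j$ leaves $\Pi_j$ at distance $\rho_j=\cos(\pi/j)/\cos(\beta/j)$ from the origin.
The quantity
\[
\log\rho_j^{\,j}=-\int_{|\beta|}^{\pi}\tan(t/j)\,dt
\]
is strictly increasing in $j\ge3$.
Since $s(k)/n\in\Pi_m$, we obtain $|\lambda|^p=|s(k)/n|^m\le\rho_m^m<\rho_p^p$.
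\end{proof}

\begin{lemma}\label{lem:edge}
Let $p\ge3$, let $\lambda\in\mu_p$, and let $\omega$ be any primitive $p$-th root of unity.
Then some element of $\g_{\lambda\omega-\lambda}$ maps $V_\lambda$ onto $V_{\lambda\omega}$.
\end{lemma}
\begin{proof}
Take an automorphism $\sigma$ of $\C$ with $\sigma(\omega)=e^{2\pi i/p}$.
Then $\sigma(\lambda)$ and $\sigma(\lambda\omega)$ are the ends of an edge of $\Pi_p$.
Let $\ell_0:\C\to\mathbf R$ be a real linear function whose maximum on $\Pi_p$ is attained exactly on this edge, and put $\ell=\ell_0\circ\sigma$.
By Lemma \ref{lem:polygon} and $\sigma(\Lambda)=\Lambda$, the maximum of $\ell$ on $\Lambda$ is attained exactly at $\lambda$ and $\lambda\omega$.

Write $\g=\g^-\oplus\g^{\circ}\oplus\g^+$, grouping the $\g_\delta$ according as $\ell(\delta)$ is negative, zero or positive.
Then $\g^+$ kills $V_\lambda$.
By Lemma \ref{lem:irr} and the Poincar\'e--Birkhoff--Witt theorem,
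\[
V=\mathcal U(\g^-)\,\mathcal U(\g^{\circ})V_\lambda ,
\]
where $\mathcal U$ denotes the enveloping algebra.
If $\g^{\circ}$ preserved $V_\lambda$, the right side would not contain $V_{\lambda\omega}$, because $\g^-$ lowers $\ell$.
So $\g_\delta V_\lambda\ne0$ for some $\delta\ne0$ with $\ell(\delta)=0$.
Then $\lambda+\delta=\lambda\omega$, and the claim follows because $V_{\lambda\omega}$ is a line.
\end{proof}

We can now identify the group.

\begin{theorem}\label{thm:gal}
Let $r\ge3$ and $n\ge2$.
If $4\mid r$, then $G=\mathrm{Sp}(V)$. Otherwise $G\supset\mathrm{SL}(V)$.
\end{theorem}
\begin{proof}
We first find a nilpotent element of rank one in $\g$.

\smallskip
\noindent\emph{Case 1: $p$ is odd.}
The number $\omega=e^{\pi i(p-1)/p}$ is a primitive $p$-th root of unity, and $|\omega-1|$ is the diameter of $\Pi_p$.
Lemma \ref{lem:edge} gives $0\ne Y\in\g_{\omega-1}$.
Suppose $\lambda,\lambda'\in\Lambda$ and $\lambda'-\lambda=\omega-1$.
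Neither point is interior to $\Pi_p$, so both lie in $\mu_p$ by Lemma \ref{lem:polygon}.
The only pairs on the unit circle with this difference are $(1,\omega)$ and $(-\omega,-1)$, and $-1\notin\mu_p$.
Thus $Y$ maps $V_1$ onto $V_\omega$ and kills every other $V_\lambda$.
It is nilpotent of rank one.

\smallskip
When $p$ is even we use the form of Lemma \ref{lem:sp}.
For $Y,Y'\in\g$ and $v\in V$ it satisfies
\begin{equation}\label{eq:bracket}
\langle[Y,Y']v,v\rangle=2\langle Yv,Y'v\rangle=2\langle YY'v,v\rangle .
\end{equation}

\noindent\emph{Case 2: $p$ is even and $p\ge4$.}
Let $0\ne v\in V_1$.
We claim that for some $\omega\in\mu_p$ there are $Y\in\g_{\omega-1}$ and $Y'\in\g_{-\omega-1}$ with $Yv\ne0$ and $Y'v\ne0$.
If $4\mid p$, take $\omega$ primitive.
Then $-\omega$ is also primitive and Lemma \ref{lem:edge} gives both elements.

If $p\equiv2\pmod4$, put $\xi=-e^{-4\pi i/p}$ and $\omega=-\xi^2$.
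Both are primitive $p$-th roots of unity.
Lemma \ref{lem:edge} gives $Y$.
It also gives $Y_1\in\g_{\xi-1}$ and $Y_2\in\g_{\xi^2-\xi}$ with $Y_2Y_1v\ne0$.
Now $Y_2v\in V_{1-\xi+\xi^2}$ and
\[
|1-\xi+\xi^2|=1+2\cos(4\pi/p).
\]
For $p\ge10$ this exceeds $1$, so $Y_2v=0$.
For $p=6$ it is zero, so $Y_2v\in V_0$.
In that case $m=5$, and $s(k)=0$ only if all entries of $k$ are equal.
Hence $Z=O$ and $V_0=0$.
In both cases $Y'=[Y_2,Y_1]$ satisfies $Y'v=Y_2Y_1v\ne0$, which proves the claim.

The vectors $Yv$ and $Y'v$ span the lines $V_\omega$ and $V_{-\omega}$, so $\langle Yv,Y'v\rangle\ne0$.
By \eqref{eq:bracket}, $[Y,Y']$ is a non-zero element of $\g_{-2}$.
Since $\Lambda$ lies in the closed unit disk, this element maps $V_1$ onto $V_{-1}$ and kills every other $V_\lambda$.

\smallskip
\noindent\emph{Case 3: $p=2$.}
Here $r=4$, and $H$ has the simple eigenvalues $\pm\sqrt{j/n}$, $1\le j\le n$.
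By Bertrand's postulate there is a prime $j_0$ with $n/2<j_0\le n$.
It divides no other $j$, so $\sqrt{j_0}$ is not in the rational span of the other $\sqrt j$.
By \eqref{eq:torus}, $\g$ contains a diagonalizable $H'$ with eigenvalues $1,-1,0,\dots,0$.
Let $H'v=v\ne0$, and let $\g^{(j)}$ denote the eigenspaces of $\ad H'$.
As in Lemma \ref{lem:edge},
\[
V=\mathcal U(\g^{(-1)}\oplus\g^{(-2)})\,v .
\]
If $\g^{(-2)}=0$, then the $(-1)$-eigenspace of $H'$ is spanned by $YY'v$ for some $Y,Y'\in\g^{(-1)}$.
Then $\langle YY'v,v\rangle\ne0$, and \eqref{eq:bracket} gives $0\ne[Y,Y']\in\g^{(-2)}$, a contradiction.
So $\g^{(-2)}\ne0$, and its non-zero elements are nilpotent of rank one.

\smallskip
By Lemma \ref{lem:irr} and (K2), $[\g,\g]$ is $\mathfrak{sl}(V)$ or a symplectic algebra.
If $p$ is even, Lemma \ref{lem:sp} and a comparison of dimensions give $G=\mathrm{Sp}(V)$.
Let $p$ be odd.
By (F2) the trace of $H$ is zero.
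Since $\g$ is reductive with scalar centre, $H\in[\g,\g]$.
But $1$ is an eigenvalue of $H$ and $-1$ is not, so $H$ lies in no symplectic algebra.
Hence $[\g,\g]=\mathfrak{sl}(V)$.
\end{proof}

\subsection{Lower bound for nonlinear equations}

Put $\mathfrak s=[\g,\g]$.
The following fact is well known, and we include a proof.

\begin{lemma}\label{lem:codim}
A proper subalgebra $\mathfrak h$ of $\mathfrak s$ has codimension at least $N-1$.
\end{lemma}
\begin{proof}
Suppose that $\mathfrak h$ is reducible, and take a minimal non-zero invariant subspace, of dimension $d$.
In the symplectic case it is non-degenerate or isotropic.
Its stabilizer in $\mathfrak s$ has codimension $d(N-d)$, except in the isotropic case.
There $d\le N/2$ and the codimension is $d(N-d)-d(d-1)/2$.
Both numbers are at least $N-1$.

Suppose that $\mathfrak h$ is irreducible.
If it contains a nilpotent element of rank one, then by (K2) it is a symplectic subalgebra of $\mathfrak{sl}(V)$.
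Its codimension is then $N(N-1)/2-1\ge N-1$.
Otherwise $\mathfrak h$ meets the closed cone of nilpotent elements of $\mathfrak s$ of rank at most one only at $0$.
This cone has dimension at least $N$, so the codimension is at least $N$.
\end{proof}

A solution of an algebraic differential equation of order $d$ over a differential field generates an extension of transcendence degree at most $d$.
The following theorem therefore covers chains of such equations.

\begin{theorem}\label{thm:nonlin}
Let $r\ge3$ and $n\ge2$.
Let $\C(x)=F_0\subset F_1\subset\dots\subset F_l$, $l\ge0$, be differential fields of germs of meromorphic functions at $x_0>0$.
Suppose that for each $j<l$ one of the following holds.
\begin{enumerate}
\item[(a)] $F_{j+1}$ has transcendence degree at most $N-2$ over $F_j$.
\item[(b)] $F_{j+1}$ is generated, as a differential field over $F_j$, by a fundamental system of solutions of a linear equation over $F_j$ of order at most $N-1$.
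\end{enumerate}
Then $f,f',\dots,f^{(N-1)}$ are algebraically independent over $F_l$.
In particular, the least order of a non-zero algebraic differential equation over $\C(x)$ satisfied by $f$ on $x>0$ is $N(r,n)$.
\end{theorem}
\begin{proof}
Let $G_j\subset G$ be the Galois group of $EF_j$ over $F_j$.
These groups decrease with $j$, and $\dim G_j$ is the transcendence degree of $EF_j$ over $F_j$.
We show by induction that $\mathfrak s\subset\mathrm{Lie}\,G_j$.
This is clear for $j=0$.

In case (a) we have $\dim G_j-\dim G_{j+1}\le N-2$.
So $\mathfrak s\cap\mathrm{Lie}\,G_{j+1}$ has codimension at most $N-2$ in $\mathfrak s$, and Lemma \ref{lem:codim} applies.

In case (b) we argue as in \cite{Singer}.
The Galois group $\tilde G$ of $EF_{j+1}$ over $F_j$ maps onto $G_j$.
Its subgroup $G_{j+1}$ is the kernel of a representation of dimension at most $N-1$.
By Levi's theorem $\mathfrak s$ lifts to a subalgebra of $\mathrm{Lie}\,\tilde G$.
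Neither $\mathfrak{sl}_N$ nor $\mathfrak{sp}_N$ has a non-trivial representation of dimension less than $N$.
So the lift lies in the Lie algebra of this kernel, which completes the induction.

By Theorem \ref{thm:gal}, $G_l$ therefore contains $\mathrm{SL}(V)$ or $\mathrm{Sp}(V)$, and it acts transitively on $V\setminus\{0\}$.
Let $\Psi$ be a polynomial over $F_l$ with $\Psi(f,\dots,f^{(N-1)})=0$.
Then $\Psi(y,\dots,y^{(N-1)})=0$ for all non-zero $y\in V$.
Consider a point near $x_0$ where the coefficients of $\Psi$ are holomorphic and the Wronskian of $V$ is non-zero.
There the values of $(y,\dots,y^{(N-1)})$ fill $\C^N\setminus\{0\}$, so all coefficients of $\Psi$ vanish.
Hence $\Psi=0$.
The last assertion follows from the case $l=0$ and Theorem \ref{thm:lin}.
\end{proof}

\begin{remark}
Neither bound in Theorem \ref{thm:nonlin} can be raised.
For (b) this follows from Theorem \ref{thm:lin}.
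For (a), note that $f'/f$ satisfies a Riccati equation of order $N-1$, and $f$ is then obtained from a first-order equation.
The assumption $n\ge2$ is also needed, since $f'/f$ is algebraic for $n=1$.
\end{remark}

\section{Applications to statistics}

\subsection{Sum of cubes}

For $r=3$ we have $m=1$, $T=n+1$ and $Z=O=1$. Hence $N=3n$.

\begin{corollary}
For $n\ge2$ the operator of order $3n$ derived in Section 3.2 of \cite{MOT} is irreducible in $R_x$, and its Galois group contains $\mathrm{SL}_{3n}$.
On $x>0$ the density of $X_1^3+\dots+X_n^3$ satisfies no non-zero algebraic differential equation over $\C(x)$ of order less than $3n$.
\end{corollary}

Nor does it help to pass to a system.
Suppose that $f$ is a rational function of $x$ and of the components of a solution of a first-order system in $d$ unknowns with rational right-hand sides.
Then $f$ lies in a differential field of transcendence degree at most $d$ over $\C(x)$, so $d\ge3n$.

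\begin{example}
We can check \eqref{eq:Lambda} against the operator of order $12$ printed in \cite{MOT} for $n=4$.
The terms that govern its exponential factors at $\infty$ are
\[
177147x^5\p_x^{12}+65610x^4\p_x^9+8505x^3\p_x^6+450x^2\p_x^3+8x .
\]
Treating $x$ and $\p_x$ as commuting and putting $t=27x\p_x^3$, we obtain $\frac x3(t+1)(t+2)(t+3)(t+4)$.
The cubes of the coefficients in the exponential factors are thus in the ratio $1:2:3:4$, as \eqref{eq:Lambda} predicts.
\end{example}

\subsection{Sum of higher powers}

For $r=4$ we again have $T=n+1$ and $Z=O=1$.
For $r=6$ we have $m=2$, $T=2n+1$ and $Z=O=1$. Therefore
\[
N(4,n)=2n,\qquad N(6,n)=3n .
\]
If $m$ is an odd prime, as for $r=5,7,8,9,12$, then $s(k)=0$ exactly when all entries of $k$ are equal. In this case
\[
N(r,n)=\frac{r}{r-2}\left(\binom{n+m}{m}-\Big\lfloor\frac nm\Big\rfloor-1\right).
\]
For $r=10$ we have $T=(n+1)(n+2)(2n+3)/6$, $Z=\lfloor n/2\rfloor+1$ and $O=\lceil Z/2\rceil$.

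\begin{example}
The first values of $N(r,n)$ are as follows. They are not monotone in $r$.
\[
\begin{array}{c|rrrrrrrr}
 & r=3&4&5&6&7&8&9&10\\ \hline
n=2& 6&4&15&6&28&12&45&16\\
n=3& 9&6&30&9&77&24&153&36\\
n=4& 12&8&55&12&175&44&423&66\\
n=5& 15&10&90&15&350&72&1017&111
\end{array}
\]
\end{example}

\begin{proposition}
For fixed $r\ge3$ and $n\to\infty$, the order $N(r,n)$ lies between two positive multiples of $n^d$, where
\[
d=r-2\quad(r\text{ odd}),\qquad d=\frac r2-1\quad(4\mid r),\qquad d=\frac r2-2\quad(r\equiv2 \bmod 4).
\]
Thus the growth is linear for $r=3,4,6$ and at least cubic for every other $r\ge3$.
\end{proposition}
\begin{proof}
We have $T=\binom{n+m}{m}$ for odd $m$ and $T=\binom{n+m-1}{m-1}+\binom{n+m-2}{m-1}$ for even $m$.
Now apply Lemma \ref{lem:count}.
\end{proof}

\subsection{Distribution function and Stein operators}

For testing one needs the distribution function $h(x)=\Pr(S\le x)$.
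Since $h'=f$, it satisfies a linear equation of order $N+1$.
The additional order cannot be saved.

\begin{proposition}
For $r\ge3$ and $n\ge2$ the functions $h,h',\dots,h^{(N)}$ on $x>0$ are algebraically independent over $\C(x)$.
\end{proposition}
\begin{proof}
By Theorem \ref{thm:nonlin} it suffices to show that $h$ is transcendental over $E$.
Suppose that it is algebraic.
Its normalized trace is then an antiderivative of $f$ in $E$.
So differentiation maps the finite-dimensional $G$-module $\{y\in E:y'\in V\}$ onto the irreducible module $V$.
Since $G$ is reductive, this map has a $G$-linear section $I$.

The equations $\sum_{j<N}a_jy^{(j)}=I(y)$, for $y$ in a basis of $V$, have a unique solution with $a_j\in E$.
By uniqueness the $a_j$ are fixed by $G$, so they lie in $\C(x)$.
Hence $e=\p_xe_1$ for some $e_1\in\hat W$.
The class of $e_1$ in the torsion module $\hat W/\hat M$ is killed by $\p_x$.
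It thus generates a quotient of the simple torsion-free module $D_x/D_x\p_x=\C[x]$, so it is zero.
Therefore $e\in\p_x\hat M=zM$.
But the formal solution $y_0^n$ defines a $D_z$-linear map $M\to\C[[z]]$ that sends $e$ to a series with constant term $1$.
This is a contradiction.
\end{proof}

A non-zero $P\in D_x$ is called a polynomial Stein operator for $S$ if $\mathbb E[(P\bullet g)(S)]=0$ for all smooth $g$ with compact support (cf.\ \cite{AGG}).

\begin{proposition}
For $r\ge3$ and $n\ge2$, the least order of a polynomial Stein operator for $S$ is $N$, and the least degree in $x$ of such an operator is $T$.
\end{proposition}
\begin{proof}
The condition says that the adjoint of $P$ annihilates the distribution $f$.
Since $\hat M$ is simple, this holds exactly when the adjoint annihilates $e$.
Taking adjoints preserves order and degree.
Since $\hat M\subset\hat W$, the least order is $N$.
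The degree in $x$ is the order in $\p_z$, and since $M\subset W$ its least value is $T$.
\end{proof}

\section{Some discussions}

We have shown that the order $3n$ of \cite{MOT} is the best possible, and we have found the corresponding order for every higher power.
An order linear in $n$ persists for $r=4$ and $r=6$ and for no other $r\ge4$.
For $r=4$ the reason is that $\phi$ still satisfies a second-order equation.
For $r=6$ the equation has order three, but the quadratic relation in the proof of Theorem \ref{thm:cf} reduces the order for $\phi^n$ from the general bound $\binom{n+2}{2}$ to $2n+1$.

Our results concern exact equations and do not limit the accuracy of approximations to $f$.
We have also not determined how the degree of a linear equation for $f$ falls to its least value $T$ as the order is allowed to exceed $N$.
Finally, Lemma \ref{lem:edge} relies on the stability of $\Lambda$ under Galois conjugation, which we obtained for centred summands with equal weights.
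Weighted and non-central sums are not covered by our proof.

\end{document}
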